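# An Exact Topological Criterion for Globally Convergent Homotopies in Constrained Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy methods for constrained multiobjective optimization are known to converge globally under cone conditions on the feasible set. We determine exactly how far these conditions can be weakened if the homotopy may be redesigned freely. Let the feasible set $\Omega$ be compact and connected, with linearly independent active constraint gradients. We consider all homotopies that depend continuously on the objectives, carry at most $N$ candidate points, and meet the usual requirements of probability-one theory: there is a unique start, the zero set does not escape, and its limits contain a Karush–Kuhn–Tucker (KKT) point. Such a homotopy exists if and only if the Euler characteristic $\chi(\Omega)$ divides $\operatorname{lcm}(1,\dots,N)$.

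Thus a homotopy of the customary one-point form exists exactly when $\chi(\Omega)=\pm1$. For other nonzero values, the least possible $N$ is the largest prime power dividing $\chi(\Omega)$. If $\chi(\Omega)=0$, no $N$ suffices. We also treat disconnected feasible sets and multiple starts. Finally, on any feasible set of positive dimension, no such homotopy can make all its limits locally Pareto optimal.

## 1 Constrained Multiobjective Optimization and Cone Conditions

Multiobjective optimization describes decisions in which several criteria must be balanced, as happens in engineering design and economics. We consider the problem
$$
\min_{x\in\Omega} f(x)=(f_1(x),\dots,f_p(x)),\qquad 
\Omega=\{x\in\mathbb R^n: g(x)\le0,\ h(x)=0\},\tag{1}
$$
where $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^s$ are fixed smooth maps and $f\in\mathcal F:=C^\infty(\mathbb R^n,\mathbb R^p)$, $p\ge1$. We write $I(x)=\{i:g_i(x)=0\}$, $\Omega^0=\{x\in\Omega:g(x)<0\}$ and $\partial\Omega=\Omega\setminus\Omega^0$.

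A feasible point is *Pareto optimal* if no feasible point improves one objective without worsening another. Under a constraint qualification, such a point satisfies
$$
J_f(x)^Tw+J_g(x)^Tu+J_h(x)^Tv=0,\qquad u_ig_i(x)=0,\qquad \textstyle\sum_i w_i=1\tag{2}
$$
for some $w\ge0$, $u\ge0$ and $v$. We denote the set of feasible points satisfying (2) by $K(f)$.

A homotopy method deforms a system with a known solution at $t=1$ into (2) at $t=0$ and follows the resulting curve. Its convergence theory, due to Chow, Mallet-Paret and Yorke (1978) and developed for nonlinear programming by Watson (2000), asks for a unique start and a bounded zero set. For nonconvex feasible sets, these properties have been obtained from the normal cone condition (Feng, Lin and Yu 1998) and from successive weakenings of it (for example, Yu, Feng and Zhang 2001). Song and Yao (2008) treated multiobjective problems in this way.

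Most recently, Ogunleye, Yao, Zhang and Bui (2026) proved global convergence under a reference-point cone avoidance condition, their Assumption (C). They observed that (C) fails on the unit circle, and they asked for weaker assumptions and for results on branch selection. These works give sufficient conditions for particular maps. Our purpose is to decide on which feasible sets *any* map can meet the requirements of the theory.

Let $\kappa\ge0$ be the greatest common divisor of the Euler characteristics of the components of $\Omega$, and let $L_N=\operatorname{lcm}(1,\dots,N)$. The contributions are as follows.

1. If a globally convergent homotopy carries $N$ candidate points and has signed number $\sigma$ of start solutions, then $\kappa$ divides $\sigma L_N$ (Theorem 1). Auxiliary variables, higher derivatives and nonlocal information about $f$ are all allowed.
2. Every nonzero $\sigma$ satisfying this condition is attained (Theorem 3). In particular, a single start is possible exactly when $\kappa\mid L_N$ (Theorem 4).
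3. If the limits must be locally Pareto optimal, or must be KKT points no worse than a reference point, then $\sigma=0$, even on a ball (Theorem 2).

Section 2 discusses related work, defines the class of homotopies and proves the necessary conditions. Section 3 gives the constructions. Section 4 contains examples, and Section 5 concludes.

## 2 Homotopy Framework and Necessary Conditions for Global Convergence

### 2.1 Related Topological and Complexity Results

It is classical that the indices of KKT points sum to the Euler characteristic; see Simsek, Ozdaglar and Acemoglu (2007). This fixes the degree of the usual KKT system, but leaves open what other reformulations can achieve.

Goldberg and Hollender (2021) reduced discrete path-following problems with several sources to problems with one source, and applied this to vector fields on spheres and surfaces. Theirs is the closest precedent for Section 3. Hollender and Zampetakis (2023) proved that unconstrained stationarity is PLS-complete. Kontogiannis, Panageas and Pollatos (2026) ruled out efficient continuous update rules for second-order points unless PLS = CLS. The obstructions below are unconditional and do not involve running time.

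Prime powers occur in the topological complexity of polynomial root finding (Smale 1987; Vassiliev 1988). The binomial count in the proof of Theorem 1 adapts the computation on planar configuration spaces used by Vassiliev and by Blagojević and Ziegler (2014). Lemma 8 uses the cyclic symmetry behind the classical congruences for fixed-point indices (Dold 1983).

### 2.2 Assumptions and Preliminary Results

We keep only the first two assumptions of Ogunleye et al.

**(A)** $\Omega$ is nonempty and bounded.

**(B)** At every $x\in\Omega$, the vectors $\nabla h_j(x)$ and $\nabla g_i(x)$, $i\in I(x)$, are linearly independent.

Then $\Omega$ is a compact manifold with corners of dimension $d=n-s$, with finitely many components $\Omega_c$.

A continuous vector field with compact zero set on a manifold without boundary has a total *index*. On an open subset of Euclidean space this is the Brouwer degree. It is invariant under homotopies whose total zero set is compact. We use the following standard facts (Hirsch 1976, Chapters 3 and 5).

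**Lemma 1.**

1. *(Poincaré–Hopf) A field on a compact manifold that points outward along the boundary has index equal to the Euler characteristic.*
2. *(Hopf) For $M\ge2$, maps $S^{M-1}\to\mathbb R^M\setminus\{0\}$ of equal degree are homotopic.*
3. *Let $V$ be a field with compact zero set on a connected manifold of dimension at least two. Let $V'$ be a field on a closed coordinate ball $B$, nonzero on $\partial B$ and with the same index as $V$. Then some continuous field equals $V'$ on $B$, equals $V$ outside a compact set, and has no zeros outside $B$.*
4. *(Parametric Sard theorem) If $0$ is a regular value of a smooth family of maps, then it is a regular value of almost every member.*

Part 3 follows by making the zeros of $V$ finite, moving them into $B$ by an isotopy, and applying part 2.

Call a continuous field $V:\Omega\to\mathbb R^n$ *admissible* if $J_h(x)V(x)=0$ and $\nabla g_i(x)\cdot V(x)\le0$ for $i\in I(x)$. For a scalar function $F$, write $F\mathbf 1=(F,\dots,F)$. Multiplying (2) by an admissible field gives
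$$
V(x)\cdot\nabla F(x)\ge0\qquad\text{for all }x\in K(F\mathbf 1).\tag{3}
$$
Put $\beta=\prod_i(-g_i)$. On $\Omega$, this function is nonnegative and vanishes exactly on $\partial\Omega$.

**Lemma 2.** *There is a smooth field $Y$ with $J_hY=0$ near $\Omega$ and $\nabla g_i(x)\cdot Y(x)<0$ for $x\in\Omega$, $i\in I(x)$. Each $\Omega_c\cap\Omega^0$ is connected, and the index of $-Y$ on it is $\chi(\Omega_c)$.*

*Proof.* By (B), such a field exists locally, and a partition of unity gives a global one. As $x\in\Omega^0$ approaches $\partial\Omega$,
$$Y\cdot\nabla\log\beta=\sum_i\frac{\nabla g_i\cdot Y}{g_i}\to+\infty .$$
Hence, for small $\varepsilon>0$, the set $\{x\in\Omega:\beta\ge\varepsilon\}$ is a compact manifold with smooth boundary. It contains all feasible zeros of $Y$, and $-Y$ points outward along its boundary. The flow of $Y$ deformation retracts both $\Omega$ and $\Omega^0$ onto this set. Now apply Lemma 1(1). ∎

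### 2.3 A General Homotopy Formulation

Let $\mathcal P_N$ be the space of nonempty subsets of $\mathbb R^n$ with at most $N$ elements, with the Hausdorff metric. By $\operatorname{dist}$ we always mean the infimum of distances between points of two sets. A *compact family* is a compact subset of a finite-dimensional subspace of $\mathcal F$.

**Definition 1.** A *globally convergent $N$-point homotopy* on $\Omega$ consists of an open set $\mathcal W\subset\mathbb R^M$ and, for each $f\in\mathcal F$, maps
$$H_f:\mathcal W\times(0,1]\to\mathbb R^M,\qquad X_f:\mathcal W\times(0,1]\to\mathcal P_N,$$
such that the following hold for every compact family $\mathcal E$.

- **(H1)** $H_f(\omega,t)$ and $X_f(\omega,t)$ are continuous in $(f,\omega,t)$, $f\in\mathcal E$.
- **(H2)** For each $t_0>0$, the set $\{(f,\omega,t):f\in\mathcal E,\ t\ge t_0,\ H_f(\omega,t)=0\}$ is compact.
- **(H3)** If $f^k\to f$ in $\mathcal E$, $t_k\to0$ and $H_{f^k}(\omega^k,t_k)=0$, then $\operatorname{dist}(X_{f^k}(\omega^k,t_k),K(f))\to0$.

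The elements of $X_f$ are the *candidates*, and only one of them has to approach a KKT point. By (H1) and (H2), the integer $\sigma=\deg H_f(\cdot,t)$ is independent of $f$ and $t$. We call it the *degree* of the homotopy. The homotopy is *single-start* if $H_f(\cdot,1)$ has exactly one zero, at which its Jacobian exists and is nonsingular. In that case $\sigma=\pm1$.

**Example illustrating Definition 1.** The map of Ogunleye et al. has $\mathcal W=\{(x,w,u,v):g(x)<0,\ w>0,\ u>0\}$ and $X_f=\{x\}$. Its zeros satisfy $w=w^0$, $h(x)=0$ and
$$(1-t)(J_f^Tw+J_g^Tu)+J_h^Tv+t(x-x^0)=0,\qquad u_ig_i(x)=t\,u_i^0g_i(x^0).$$
Their Assumption (C) says that $x^0\in\Omega^0$ is the only KKT point of $|x-x^0|^2$ on $\Omega$. By (B), the vectors $(1-t)u$ and $v$ are bounded over a compact family. So $u$ can blow up only if $t\to1$ and $x$ approaches a boundary KKT point of $|x-x^0|^2$, which (C) excludes. Under (C), this is therefore a single-start globally convergent one-point homotopy.

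As in that argument, (H2) and (H3) concern the whole zero set. Example 4 discusses this point.

### 2.4 Objectives That Depend on the State

Every objective has KKT points, so the obstruction has to come from families of objectives. We let the objective respond to the candidates, choosing it so that none of them is nearly stationary. The first lemma shows that such feedback cannot change the degree.

**Lemma 3.** *Let $D$ be an open convex subset of a Euclidean space, $E\subset D$ a compact convex set, $\theta\mapsto f_\theta\in\mathcal F$ an affine map, and $\Phi:\mathcal W\times D\to E$ a continuous map. For every $t$, the map*
$$(\omega,\theta)\mapsto\big(H_{f_\theta}(\omega,t),\ \theta-\Phi(\omega,\theta)\big)$$
*has compact zero set and degree $\sigma$.*

*Proof.* Deform $\Phi$ linearly to a constant $\theta^0\in E$. Every zero along the deformation has $\theta\in E$, so the total zero set is compact by (H2). Next deform $f_\theta$ linearly to $f_{\theta^0}$, which does not change the zeros. The result is the product of $H_{f_{\theta^0}}(\cdot,t)$ and a translation. ∎

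**Lemma 4.** *Let $\Lambda$ be a compact metric space and let $S\subset\Omega\times\Lambda$ be compact. For $(x,\lambda)\in\Omega\times\Lambda$, let $\ell_{x,\lambda}$ be a linear functional on polynomials, with $\ell_{x,\lambda}(F)$ continuous in $(x,\lambda)$ for each $F$. Assume that*

*(i) $\ell_{x,\lambda}(F)\ge0$ whenever $x\in K(F\mathbf 1)$;*

*(ii) for each $\lambda$ and each finite set of points $x$ with $(x,\lambda)\in S$, some polynomial satisfies $\ell_{x,\lambda}(F)<-1$ at all of them.*

*Then there are polynomials $F_1,\dots,F_J$ and a continuous map $\Theta$ from $\mathcal P_N\times\Lambda$ to the standard simplex in $\mathbb R^J$ with the following property. Put $F_\theta=\sum_l\theta_lF_l$ and $f_\theta=F_\theta\mathbf 1$. For every $\eta>0$ and all sufficiently small $t$, whenever*
$$
H_{f_\theta}(\omega,t)=0,\qquad \theta=\Theta\big(X_{f_\theta}(\omega,t),\lambda\big),\tag{4}
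$$
*some $x\in\Omega$ with $(x,\lambda)\notin S$ lies within distance $\eta$ of $X_{f_\theta}(\omega,t)$. If a finite group acts continuously on $\Lambda$ and preserves $S$ and $\ell$, then $\Theta$ can be chosen invariant.*

*Proof.* Let $\overline{\mathcal P}_N$ be the compact space of nonempty subsets of $\mathbb R^n\cup\{\infty\}$ with at most $N$ elements. For a polynomial $F$ and $\delta>0$, let $O(F,\delta)$ consist of the pairs $(P,\lambda)\in\overline{\mathcal P}_N\times\Lambda$ such that
$$
\ell_{x,\lambda}(F)<-1\quad\text{whenever }(x,\lambda)\in S\text{ and }\operatorname{dist}(x,P)\le\delta.\tag{5}
$$
Its complement is the projection of a compact set, so it is open.

These sets cover $\overline{\mathcal P}_N\times\Lambda$. Indeed, given $(P,\lambda)$, choose $F$ by (ii) for the points $x\in P$ with $(x,\lambda)\in S$. The points $x$ with $(x,\lambda)\in S$ and $\ell_{x,\lambda}(F)\ge-1$ form a compact set disjoint from $P$, so (5) holds for small $\delta$.

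Take a finite subcover $O(F_l,\delta_l)$ and a subordinate partition of unity $\Theta=(\Theta_l)$, and set $\delta=\min_l\delta_l$. By linearity, (5) holds for every $(P,\lambda)$ with $F=F_{\Theta(P,\lambda)}$. Averaging $\Theta$ over the group preserves this.

Suppose the conclusion fails for solutions $(\omega^k,\theta^k,\lambda^k)$ of (4) with $t_k\to0$. We may assume $\theta^k\to\theta$. By (H3), there are points $x^k\in K(f_\theta)$ whose distance to the $k$th candidate set tends to zero. For large $k$ we must have $(x^k,\lambda^k)\in S$, and therefore
$$\ell_{x^k,\lambda^k}(F_{\theta^k})<-1,\qquad \ell_{x^k,\lambda^k}(F_\theta)\ge0 .$$
But the two numbers differ by $O(|\theta^k-\theta|)$, a contradiction. ∎

If $S=\Omega\times\Lambda$, then (4) has no solution for small $t$, and Lemma 3 gives $\sigma=0$.

### 2.5 The Divisibility Condition

We now gather the Euler characteristic into $\kappa$ interchangeable sets of zeros. For $\zeta\in\mathbb C$, write $\zeta^{[k]}=\zeta^k$ if $k\ge0$ and $\zeta^{[k]}=\bar\zeta^{\,|k|}$ if $k<0$.

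**Lemma 5.** *If $\kappa=0$, there is an admissible field without zeros.*

*If $\kappa\ge2$, let $\Lambda\subset\mathbb C^\kappa$ be a compact, permutation-invariant set of tuples with distinct entries. Then there are admissible fields $V_\lambda$, continuous in $(x,\lambda)\in\Omega\times\Lambda$ and symmetric in the entries of $\lambda$, whose zeros lie in $Z(\lambda_1)\cup\dots\cup Z(\lambda_\kappa)$. Here $Z(\zeta)\subset\Omega$ is a finite set depending continuously on $\zeta$, and different values of $\zeta$ give disjoint sets.*

*Proof.* If $d\le1$, the components are points, arcs or circles. Then $\kappa\le1$, and $\kappa=0$ only if all components are circles, where a unit tangent field will do.

Let $d\ge2$. By Lemma 2, the index of $Y$ on $\Omega_c\cap\Omega^0$ is $(-1)^d\chi(\Omega_c)=\kappa m_c$ for some integer $m_c$. In each component, choose a chart $\varphi_c$ that maps the closed ball of radius $R$ in $\mathbb C\times\mathbb R^{d-2}$ into $\Omega_c\cap\Omega^0$. Lemma 1(3) gives a tangent field that equals $Y$ near $\partial\Omega$, equals $(\zeta^{[\kappa m_c]},y)$ in these charts, and vanishes nowhere else. It is admissible, and it has no zeros if $\kappa=0$.

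If $\kappa\ge2$, take $R-1$ larger than the modulus of every entry of every $\lambda\in\Lambda$. Let $\rho$ be a cutoff with values in $[0,1]$, equal to $1$ on the ball of radius $R-1$ and to $0$ near the sphere of radius $R$. In each chart, replace the field by
$$\Big(\Big(\prod_{j=1}^\kappa\big(\zeta-\rho(\zeta,y)\lambda_j\big)\Big)^{[m_c]},\ y\Big).$$
At a zero we have $y=0$ and $|\zeta|<R-1$, so $\rho=1$ and $\zeta=\lambda_j$ for some $j$. Take $Z(\zeta)=\{\varphi_c(\zeta,0)\}_c$. ∎

**Theorem 1.** *Suppose that (A) and (B) hold. The degree $\sigma$ of every globally convergent $N$-point homotopy on $\Omega$ satisfies $\kappa\mid\sigma L_N$. In particular, $\kappa=0$ implies $\sigma=0$.*

*Proof.* If $\kappa=0$, take the field $V$ of Lemma 5. Apply Lemma 4 with $\Lambda$ a point, $S=\Omega\times\Lambda$ and $\ell_x(F)=V(x)\cdot\nabla F(x)$. Condition (i) is (3). Condition (ii) holds because the gradient of a polynomial can be prescribed at finitely many points. Hence $\sigma=0$.

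If $1\le\kappa\le N$, then $\kappa\mid L_N$. So assume $\kappa>N$.

*Step 1: configurations of zeros.* Fix a smooth function $\psi\ge0$ with $\psi(0)=1$ and support in $[-1,1]$. For $a\in\mathbb R^\kappa$, define
$$
\lambda_j(a)=a_j+\mathrm i\sum_{k<j}\psi(a_j-a_k).\tag{6}
$$
These numbers are distinct: if $a_j=a_{j'}$ with $j<j'$, their imaginary parts differ by at least $1$. Let $\Lambda$ consist of all permutations of the tuples $\lambda(a)$ with $a\in[-1,N+2]^\kappa$, and take $V_\lambda$ and $Z$ from Lemma 5.

By compactness, there is $\eta>0$ such that $\operatorname{dist}(Z(\lambda_j),Z(\lambda_k))>6\eta$ for all $\lambda\in\Lambda$ and $j\ne k$. Apply Lemma 4 with
$$\ell_{x,\lambda}(F)=V_\lambda(x)\cdot\nabla F(x),\qquad S=\{(x,\lambda):\operatorname{dist}(x,Z(\lambda_j))\ge\eta\text{ for all }j\}.$$
Its hypotheses hold as before, since $V_\lambda(x)\ne0$ on $S$. Take $\Theta$ symmetric in $\lambda$, and fix $t$ small enough for this $\eta$.

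*Step 2: zeros that respond to the candidates.* Choose a continuous function $\gamma:[0,\infty)\to[0,N+1]$ equal to $N+1$ on $[0,2\eta]$ and to $0$ on $[3\eta,\infty)$. Writing $X=X_{f_\theta}(\omega,t)$, put
$$\Gamma(\omega,\theta,\lambda)=\big(H_{f_\theta}(\omega,t),\ \theta-\Theta(X,\lambda)\big),\qquad 
U_j(\omega,\theta,\lambda)=\gamma\big(\operatorname{dist}(X,Z(\lambda_j))\big).$$
Under permutations of $\lambda$, the map $\Gamma$ is invariant and $U$ is equivariant. By Lemma 3, applied to the variables $(\theta,a)$, the map
$$\mathcal G(\omega,\theta,a)=\big(\Gamma(\omega,\theta,\lambda(a)),\ a-U(\omega,\theta,\lambda(a))\big)$$
on $\mathcal W\times\mathbb R^J\times(-1,N+2)^\kappa$ has compact zero set and degree $\sigma$.

Consider a zero of $\mathcal G$. By Lemma 4, some candidate is within $2\eta$ of some $Z(\lambda_j)$, so the largest entry of $a$ is $N+1$. Each candidate is within $3\eta$ of at most one $Z(\lambda_j)$, so at most $N$ entries of $a$ are nonzero. When the entries are sorted in decreasing order, one of the first $N$ gaps therefore exceeds $1$. Hence $a$ belongs to
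$$\mathcal A=\bigcup_{1\le|I|\le N}\mathcal A_I,\qquad 
\mathcal A_I=\{a\in(-1,N+2)^\kappa: a_i>a_j+1\text{ for all }i\in I,\ j\notin I\}.$$
The set $\mathcal A$ is open, bounded and invariant under permutations. Choose an open set $O$ with compact closure in $\mathcal W\times\mathbb R^J$ such that $O\times\mathcal A$ contains all zeros of $\mathcal G$.

*Step 3: a symmetric perturbation.* Approximate $\Gamma$ and $U$ uniformly on $\overline O\times\Lambda$ by real polynomial maps, and average over permutations to restore invariance and equivariance. Then add a constant vector to $\Gamma$, and add $\operatorname{Re}P(\lambda_j)$ to $U_j$, where $P$ is a complex polynomial of degree less than $\kappa$. Both symmetries persist.

Since the $\lambda_j$ are distinct, the derivative of the resulting map with respect to the added parameters is surjective. By Lemma 1(4), we obtain a smooth map $\widetilde{\mathcal G}$ of the same form that has only nondegenerate zeros in $O\times\mathcal A$. If the approximation is close and the parameters are small, it has no zeros on the boundary of this set and has degree $\sigma$ on it. In particular, it has finitely many zeros there.

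*Step 4: counting.* For $a\in\mathcal A$, the sets $I$ with $1\le|I|\le N$ and $a\in\mathcal A_I$ are nested. Call the smallest one the *leading block* of $a$. Let $\alpha_I$ be the sum of the Jacobian signs of those zeros of $\widetilde{\mathcal G}$ in $O\times\mathcal A$ whose leading block is $I$.

Suppose $|I|=|I'|$. Let $\pi$ be the permutation that maps $I$ onto $I'$ and is increasing both on $I$ and on its complement. Let it act by $(\pi a)_{\pi(j)}=a_j$. On the open set $\mathcal A_I$, the terms of (6) that join $I$ to its complement vanish, and $\pi$ preserves the order of the indices in all other terms. Thus $\lambda(\pi a)=\pi\lambda(a)$ there. Consequently
$$\widetilde{\mathcal G}(\omega,\theta,\pi a)=\pi\,\widetilde{\mathcal G}(\omega,\theta,a)\qquad\text{on }O\times\mathcal A_I,$$
where $\pi$ acts on the last $\kappa$ components. This matches the zeros with leading block $I$ bijectively with those with leading block $I'$. Matched zeros have conjugate Jacobians, so $\alpha_I=\alpha_{I'}$.

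Writing $\alpha_k$ for the common value when $|I|=k$, we obtain
$$\sigma=\sum_{k=1}^N\binom{\kappa}{k}\alpha_k .$$
Since $k\binom{\kappa}{k}=\kappa\binom{\kappa-1}{k-1}$ and $k\mid L_N$, it follows that $\kappa\mid\sigma L_N$. ∎

The proof uses (H1)–(H3) only on one finite-dimensional space of polynomial objectives, which depends only on $\Omega$ and $N$.

### 2.6 Limits on Branch Selection

One might try to remove unwanted endpoints by building stronger conditions into the terminal system. The next result excludes the two most natural choices.

**Theorem 2.** *Suppose that (A) and (B) hold, $d\ge1$, and $x^0\in\Omega$. In (H3), replace $K(f)$ by either*

1. *the set of locally Pareto optimal points, or*
2. *the set of KKT points $x$ with $f_i(x)\le f_i(x^0)$ for at least one $i$.*

*Then every homotopy satisfying (H1)–(H3) has degree zero, for every $N$. In particular, none is single-start.*

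*Proof.* The proof of Lemma 4 uses no property of $K(f)\subset\Omega$ other than (H3) and condition (i). It therefore suffices to find functionals satisfying (i) and (ii) on all of $\Omega$.

In case 1, take
$$\ell_x(F)=Y(x)\cdot\nabla F(x)+\beta(x)\Delta F(x),$$
where $\Delta$ is the Laplace–Beltrami operator of $\{h=0\}$. The locally Pareto optimal points of $F\mathbf 1$ are the local minimizers of $F$, where both terms are nonnegative. Each $\ell_x$ is a nonzero functional of the 2-jet at $x$, because $Y\ne0$ on $\partial\Omega$ and $\beta>0$ on $\Omega^0$. Hermite interpolation gives (ii).

In case 2, choose an admissible field $V$ with $V(x^0)\ne0$ and take
$$\ell_x(F)=V(x)\cdot\nabla F(x)+|x-x^0|\,\big(F(x^0)-F(x)\big).$$
Condition (i) follows from (3). For (ii), prescribe $F(x^0)=0$ and a suitable gradient at $x^0$. At the other points, prescribe zero gradients and large values. ∎

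## 3 Construction of Globally Convergent Homotopies

### 3.1 The Basic Reformulation

**Definition 2.** An *$N$-point reformulation* consists of a smooth manifold $Q$ without boundary, a continuous map $X:Q\to\mathcal P_N$, and vector fields $G_f$ on $Q$, $f\in\mathcal F$, with the following properties.

- **(R1)** $G_f(\omega)$ is smooth in $(f,\omega)$ on finite-dimensional subspaces of $\mathcal F$, and it depends on $f$ only through the germ of $f$ at $X(\omega)$.
- **(R2)** If $G_f(\omega)=0$, then $X(\omega)\subset K(f)$.
- **(R3)** One compact set $C\subset Q$ contains the zeros of $\tau G_f+(1-\tau)G_0$ for all $f\in\mathcal F$ and $\tau\in[0,1]$.

Here $G_0$ belongs to the objective $f=0$. By (R3), the index of $G_f$ is independent of $f$. The reformulation is *normalized* if $Q=\mathbb R^M$ with $M\ge2$, and $G_f=G_0$ outside $C$.

**Lemma 6.** *For each component $\Omega_c$, there is a one-point reformulation of index $\chi(\Omega_c)$.*

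*Proof.* We use a smooth version of the KKT equations of Kojima (1980). Fix a positive weight vector $w$ with sum one, and put
$$\xi_f=J_f^Tw\big/\sqrt{1+|J_f^Tw|^2}.$$
Let $\alpha$ be a smooth unbounded function that vanishes on $(-\infty,0]$ and has positive derivative on $(0,\infty)$. Apply it to vectors componentwise. Let $x$ range over an open neighborhood of $\Omega_c$ that meets no other component, and let $y\in\mathbb R^m$, $v\in\mathbb R^s$. Set $X=\{x\}$ and
$$G_f(x,y,v)=\big(\xi_f(x)+J_g^T\alpha(y)+J_h^Tv,\ \ -g(x)-\alpha(-y),\ \ -h(x)\big).$$
Properties (R1) and (R2) are immediate. Since $|\xi_f|\le1$, compactness and (B) bound $\alpha(y)$ and $v$ at all zeros in (R3). The second block bounds $\alpha(-y)$. This proves (R3).

To compute the index, perturb $Y$ inside $\Omega^0$ so that its zeros there are nondegenerate. Deform $\xi_f$ linearly to $-Y$. The zeros remain in a compact set by the same argument. At a zero of the final map, multiplying the first block by $Y$ gives
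$$-|Y|^2+\sum_i\alpha(y_i)\nabla g_i\cdot Y=0.$$
All terms are nonpositive. Thus $Y(x)=0$, and so $x\in\Omega^0$, $y<0$ and $v=0$. Conversely, each zero of $Y$ in $\Omega_c$ gives exactly one such point.

Near this point, $y$ occurs only in the second block, with a positive diagonal derivative. The sign of the Jacobian is therefore
$$\operatorname{sign}\det\begin{pmatrix}-DY&J_h^T\\-J_h&0\end{pmatrix}=\operatorname{sign}\det\big(-DY|_{\ker J_h}\big).$$
By Lemma 2, these signs sum to $\chi(\Omega_c)$. ∎

**Lemma 7.** *Every $N$-point reformulation can be normalized without changing its index. The indices of $N$-point reformulations form a subgroup $\mathcal S_N$ of $\mathbb Z$, and $\kappa\in\mathcal S_N$.*

*Proof.* Embed $Q$ in a Euclidean space, with tubular neighborhood $\mathcal T$ and normal projection $\pi$. Put
$$G'_f(\omega)=G_f(\pi\omega)+(\omega-\pi\omega).$$
The summands are orthogonal, so the zeros, the index and (R3) are preserved.

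All cutoffs below are smooth with values in $[0,1]$. Let $\rho$ equal $1$ near $C$ and have compact support in $\mathcal T$. With one more real variable $y$, define on the whole space
$$G''_f(\omega,y)=\big(\rho(\omega)G'_f(\omega),\ \rho(\omega)y+1-\rho(\omega)\big).$$
Where $\rho=0$, the last component is $1$. Hence the zeros in (R3) lie in $C\times\{0\}$, and near this set the field is $(G'_f,y)$.

Now take $\rho_1G''_f+(1-\rho_1)G''_0$, where $\rho_1$ has compact support and equals $1$ near $C\times\{0\}$. As candidate set, use the scaled set $\rho_2(\omega)X(\pi\omega)$, where $\rho_2$ equals $1$ on $\operatorname{supp}\rho$ and has compact support in $\mathcal T$. Outside $\mathcal T$, use $\{0\}$. This is a normalized reformulation with the same index.

Appending a variable $y$ with component $y$ preserves the index, and appending it with component $-y$ negates the index. After dimensions are equalized in this way, a disjoint union adds indices. Thus $\mathcal S_N$ is a subgroup, and it contains $\kappa$ by Lemma 6. ∎

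### 3.2 Reducing the Degree by Cyclic Symmetry

We next solve $q$ copies of a reformulation at once and identify solutions that differ by a cyclic shift. The copies may collide, so the system is modified near the diagonal by means of divided differences.

**Lemma 8.** *If $\sigma\in\mathcal S_N$ and $q$ is prime, then $(\sigma^q-\sigma)/q\in\mathcal S_{qN}$.*

*Proof.* Take a normalized reformulation $G_f$ on $\mathbb R^M$ of index $\sigma$. Write $(\mathbb R^M)^q=D\oplus D^\perp$, where $D$ is the diagonal, and split the product field accordingly:
$$\widehat G_f(\omega_1,\dots,\omega_q)=\big(G_f(\omega_1),\dots,G_f(\omega_q)\big)=A_f+B_f .$$
Then $B_f=0$ on $D$, and $A_f|_D$ is a copy of $G_f$.

Let $\widetilde Q=\{a+b:a\in D,\ 0\ne b\in D^\perp\}$, and write $r=|b|$, $e=b/r$. Choose smooth nonnegative functions $\mu$ and $\phi$ of $r$ such that

- $\mu=0$ for $r\le2$, $\mu>0$ for $r>2$, and $\mu=r$ for $r\ge3$;
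- $\phi=2$ for $r\le1$, and $\phi=0$ for $r\ge2$.

Thus $\mu\phi=0$. Define
$$R(a+b)=a+\mu e,\qquad \widetilde B_f=\int_0^1DB_f(a+\tau\mu e)\,e\,d\tau ,$$
so that $\mu\widetilde B_f=B_f\circ R$. On $\widetilde Q$, put
$$T_f=A_f\circ R+\widetilde B_f,\qquad \nu_f=\sqrt{1+|T_f|^2},\qquad G^\sharp_f=T_f/\nu_f+\phi e .$$
As candidate set, use $X(\omega_1)\cup\dots\cup X(\omega_q)$, where $(\omega_1,\dots,\omega_q)=R(a+b)$.

*Property (R1).* Smoothness is clear from the formulas. If $\mu>0$, the field depends on $f$ only through the values $G_f(\omega_i)$. If $\mu=0$, it depends only on $G_f$ and $DG_f$ at $\omega_1=\dots=\omega_q$. Since $X$ is continuous, these are determined by the germ of $f$ at $X(\omega_1)$.

*Property (R2).* Multiplying the $D^\perp$-component of $G^\sharp_f$ by $\mu$ turns this vector into $(\widehat G_f\circ R)/\nu_f$. So at a zero of $G_f^\sharp$, every $G_f(\omega_i)$ vanishes.

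*Property (R3).* The set $\{r\ge1,\ R(a+b)\in C^q\}$ is compact. At each point outside it, we give a linear functional, independent of $f$, that is positive on every $G_f^\sharp$. If $r<1$, take the inner product with $e$. If some $\omega_i\notin C$, multiply the $D^\perp$-component by $\mu$, take the $i$th block of the resulting vector, and pair it with $G_0(\omega_i)$. The value is $|G_0(\omega_i)|^2/\nu_f>0$.

*The index on $\widetilde Q$.* The field
$$P=A_f\circ R+\min(1,r)\,(\widetilde B_f+\nu_f\phi e)$$
has the same index on $\widetilde Q$ as $G_f^\sharp$, since its two orthogonal components are positive multiples of those of $G_f^\sharp$. It extends continuously across $D$, with value $A_f(a)$.

For $0<r<1$, the $D$-component of $P$ is $A_f(a)$, and its $D^\perp$-component has positive inner product with $b$. Deforming the latter linearly to $b$ shows that the zeros on $D$ contribute $\sigma$.

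Next consider the linear homotopy from $P$ to $\widehat G_f\circ R$ on the whole space. Its $D$-component is always $A_f\circ R$. Where $\mu>0$, its other component is a positive multiple of $B_f\circ R$. Where $\mu=0$, we have $B_f\circ R=0$. So all its zeros lie in the compact set $R^{-1}(C^q)$. Since $R$ differs from the identity by a bounded map, $P$ has total degree $\deg\widehat G_f=\sigma^q$. Hence $G_f^\sharp$ has index $\sigma^q-\sigma$.

Finally, cyclic shifts act freely on $\widetilde Q$, because $q$ is prime. The field is equivariant and the candidate set is invariant, so both descend to the quotient manifold. The quotient map is a $q$-fold covering, which divides the index by $q$. ∎

### 3.3 Existence and Characterization

**Theorem 3.** *Suppose that (A) and (B) hold, $\sigma\ne0$, and $\kappa\mid\sigma L_N$. Then $\Omega$ has a smooth globally convergent $N$-point homotopy of degree $\sigma$ with exactly $|\sigma|$ start solutions, all nondegenerate. It uses only the germ of $f$ at the candidates, and all candidates approach $K(f)$.*

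*For $\sigma=1$, it can be taken in the form*
$$
H_f(\omega,t)=(1-t)G_f(\omega)+t(\omega-\omega^0),\tag{7}
$$
*where $G_f(\omega)=\omega$ outside an open ball $B$ that does not depend on $f$, and $\omega^0\in B$ is arbitrary. For each $f$ and almost every $\omega^0\in B$, a smooth bounded path leads from $(\omega^0,1)$ toward $t=0$, and its candidates accumulate only at KKT points.*

*Proof.* The hypotheses imply $\kappa\neq0$. Let $s_N>0$ generate $\mathcal S_N$, and let $v_q$ denote the exponent of a prime $q$ in an integer. If $k\neq0$ is divisible by $q$, then
$$v_q\big((k^q-k)/q\big)=v_q(k)-1 .$$
Starting from $\kappa\in\mathcal S_1$, apply Lemma 8 exactly $\min\{v_q(\kappa),v_q(L_N)\}$ times. This uses at most $q^{v_q(L_N)}\le N$ candidates. Hence
$$v_q(s_N)\le\max\{0,\ v_q(\kappa)-v_q(L_N)\}\le v_q(\sigma)$$
for every prime $q$. Therefore $\sigma\in\mathcal S_N$, and there is a normalized reformulation $G_f$ of index $\sigma$.

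If $\sigma=1$, let $G^*(\omega)=\omega$. Otherwise let $G^*(\zeta,y)=(\zeta^{[\sigma]}-1,y)$ on $\mathbb C\times\mathbb R^{M-2}$. In both cases, $G^*$ has degree $\sigma$ and exactly $|\sigma|$ zeros, all nondegenerate.

Take a ball centered at the origin that contains $C$ and these zeros in its interior. Outside it, all $G_f$ equal $G_0$. By Lemma 1(2), we can alter this common part smoothly, without creating zeros, so that $G_f=G^*$ outside a larger concentric open ball $B$.

The zeros of $H_f=(1-t)G_f+tG^*$ lie in $B$. So (H1) and (H2) hold, and (H3) follows from (R2) by passing to convergent subsequences. The same applies to (7), which equals $\omega-t\omega^0\ne0$ outside $B$.

The last assertion is the argument of Chow, Mallet-Paret and Yorke. Since $\partial H_f/\partial\omega^0=-tI$, the zero set of (7) in $\{t>0\}$ is a one-dimensional manifold for almost every $\omega^0$. Its only boundary point is $(\omega^0,1)$, so the component of that point is a half-line. By (H2), $t\to0$ along it. ∎

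**Theorem 4.** *Under (A) and (B), the following are equivalent.*

*(a) $\Omega$ has a single-start globally convergent $N$-point homotopy.*

*(b) There are a nonempty compact convex set $E$ in a Euclidean space and maps $T_f:E\to E$ and $X_f:E\to\mathcal P_N$, jointly continuous over compact families, such that $X_f(\omega)$ meets $K(f)$ at every fixed point $\omega$ of $T_f$.*

*(c) $\kappa$ divides $\operatorname{lcm}(1,\dots,N)$.*

*Thus the least possible $N$ is $1$ if $\kappa=1$, and is the largest prime power dividing $\kappa$ if $\kappa\ge2$. No $N$ is possible if $\kappa=0$.*

*Proof.* Theorem 1 shows that (a) implies (c).

Given (c), take $G_f$ from (7), put $E=\overline B$, and set $T_f(\omega)=\Pi_E(\omega-G_f(\omega))$, where $\Pi_E$ is the Euclidean projection. Boundary points are sent to the origin, and interior fixed points are zeros of $G_f$. This gives (b).

Given (b), fix $\omega^0\in E$ and use
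$$H_f(\omega,t)=\omega-(1-t)T_f(\Pi_E\omega)-t\omega^0,$$
with candidates $X_f(\Pi_E\omega)$. Its zeros lie in $E$, and their limits as $t\to0$ are fixed points. This gives (a). ∎

Statement (b) extends the obstruction beyond continuation methods. It must hold for any iteration on a compact convex state space that is continuous in the state and the objective and that converges to KKT points from every initial state, feasible or not.

## 4 Illustrative Examples

**Example 1 (Planar regions with obstacles).** Remove from a closed disk $k$ open disks whose closures are disjoint and lie in its interior. Then (A) and (B) hold, and $\chi=1-k$. Theorems 1 and 3 give the following values. The last column refers to homotopies of nonzero degree with nondegenerate start solutions.

| Obstacles $k$ | $\chi$ | Least $N$ for a single start | Least number of starts for $N=1$ |
|---|---|---|---|
| 0 | 1 | 1 | 1 |
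| 1 | 0 | impossible | impossible |
| 2 | −1 | 1 | 1 |
| 3 | −2 | 2 | 2 |
| 7 | −6 | 3 | 6 |
| 9 | −8 | 8 | 8 |

For $k=2$, Assumption (C) fails for every reference point $x^0$, because the point of each obstacle farthest from $x^0$ is a KKT point of $|x-x^0|^2$. A single-start one-point homotopy nevertheless exists.

**Example 2 (Norm and orthogonality constraints).** For $n\ge2$, the unit sphere in $\mathbb R^n$ has $\chi=0$ if $n$ is even and $\chi=2$ if $n$ is odd. In the second case, exactly two candidates are needed. Lemma 8 with $q=2$ treats them as an unordered pair. Where the two copies coincide, its equations describe one solution together with an eigenvector of $DG_f$ for a nonpositive eigenvalue.

A set of matrices with at least two orthonormal columns carries a nonvanishing tangent field, obtained by rotating the first two columns. It therefore has $\kappa=0$.

**Example 3 (Disconnected feasible sets).** If one component is contractible, then $\kappa=1$. The same holds if $\Omega$ has two components with Euler characteristics $-2$ and $-3$. A single-start one-point homotopy then exists on their union, although none exists on either component alone.

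**Example 4 (The unit circle and the scope of the hypotheses).** The circle has $\kappa=0$. So the failure of (C) observed by Ogunleye et al. cannot be repaired by any homotopy of nonzero degree satisfying (H1)–(H3).

This does not exclude arguments that control one branch only. For instance, regard an objective as a periodic function $F(\vartheta)$ on $\mathbb R$, and consider
$$(1-t)F'(\vartheta)+t(\vartheta-\vartheta^0)=0.$$
The branch from $\vartheta^0$ is trapped by the next critical point downhill. For nonconstant $F$, however, there are other zeros with $t\to0$ and $|\vartheta|\to\infty$ that stay away from all critical points, so (H3) fails.

## 5 Conclusion and Future Work

Within the standard convergence framework, the condition that replaces all cone conditions is $\kappa\mid\operatorname{lcm}(1,\dots,N)$. More generally, for $\kappa\neq0$ the least positive degree attainable with $N$ candidates is $\kappa/\gcd(\kappa,L_N)$. Nonlocal information about the objectives does not lower this number, and local information suffices to attain it.

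Two questions remain. First, the constructions use embeddings and cutoff functions that are chosen once for each feasible set, and we make no claim about their numerical efficiency. It would be useful to know the least number of auxiliary variables required. Second, Theorems 1 and 2 show that stronger guarantees need a mechanism outside the framework, such as descent along a single branch or discontinuous restarts. It remains to determine how much of such a mechanism is necessary.
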